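# An Exponential Smoothed Lower Bound for Projected Gradient Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** It is proved that projected gradient type methods can need $2^{\Omega(\sqrt n)}$ iterations to approach a local minimizer of a quadratic program over a box in $\mathbb R^n$, and that perturbing the data does not help. The bound persists under every perturbation, of a certain inverse polynomial size, of the linear term, the bounds, and the diagonal and nonzero entries of the Hessian. Off-diagonal zeros are kept. It holds from all but a fraction $4/n$ of the feasible starting points, for every method that satisfies a sufficient descent condition with a prescribed inverse polynomial constant. This includes gradient projection with bounded Armijo steps and the projected gradient type method of centers with the Armijo rule.

**Key words** constrained optimization, nondegeneracy, gradient projection, method of centers, smoothed complexity.

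**Classification** AMS(2020) 90C20, 90C26, 90C30, 68Q25

## 1. Introduction

Projected gradient type methods are attractive because their directions are given by explicit formulas. Their theory rests on nondegeneracy. Shi, Zhou and Hu [1] proved global convergence of a method of centers of this type under a rank condition on the constraints. Finite identification of the active constraints and linear convergence are known for gradient projection [2, 3], and nondegeneracy of solutions is generic under perturbation of the data [4]. However, these results do not say whether the methods are *fast* on a slightly perturbed problem. This is the question of smoothed complexity [5].

Exponentially slow gradient dynamics are known [6, 7], and computing a Kuhn-Tucker (K-T) point of a quadratic program over a box is CLS-complete [8]. These results concern exactly specified data. Under perturbation, there are positive results for convex and gradient dominated functions [9], and for local Max-Cut, a quadratic problem on the vertices of a box. When the edge weights of a given graph are perturbed, single-flip search needs only quasi-polynomially many steps under every pivot rule [10, 11], and polynomially many on complete graphs [12]. Searches that flip three vertices can be superpolynomial [13].

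In this paper, we consider the problem

$$\text{(QP)}\quad \min f(x)=\tfrac12x^TQx+c^Tx,\quad \text{s.t. } x\in X=\{x\in\mathbb R^n\mid \underline x\le x\le\overline x\},$$

for which the rank condition of [1] always holds. We show that in the model of [10, 11], where the graph of $Q$ is kept, the smoothed complexity of projected gradient type methods is $2^{\Omega(\sqrt n)}$ at an inverse polynomial noise level. The diagonal, the linear term and the bounds may be perturbed too, and the starting point may be random. To our knowledge, no superpolynomial lower bound of this kind was known.

The idea is to build a problem on which descent itself measures the perturbation and cancels it. The iterates perform a sequence of sign tests. The outcomes reduce the slope and the curvature of one valley until both are exponentially small, and the iterates must then cross this valley. The tests follow the redundant successive approximation used in analog-to-digital conversion [15]. The encoding of a graph by a quadratic penalty is in the spirit of [16].

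## 2. Definitions and Notations

Denote by $P_X$ the projection onto $X$, and let $r(x)=\|x-P_X(x-\nabla f(x))\|$.

**Definition 2.1** *A $\sigma$-perturbation of (QP) changes each entry of $c,\underline x,\overline x$, each diagonal entry of $Q$ and each nonzero entry of $Q$ by at most $\sigma$, keeping $Q$ symmetric.*

**Definition 2.2** *Let $0<\kappa\le1$. A sequence $\{x^k\}\subset X$ is a $\kappa$-descent sequence if, for all $k$, the step $\Delta=x^{k+1}-x^k$ satisfies $\nabla f(x^k)^T\Delta\le0$, $f(x^{k+1})\le f(x^k)$, and*

$$f(x^k)-f(x^{k+1})\ge\kappa\max\{r(x^k),|\Delta_i|\}\,|\Delta_i| \tag{2.1}$$

*for every $i$ such that $x_i^k$ is at distance greater than 1 from both of its bounds.*

This is a weak form of the descent conditions of [3, 14]. A method that stops is continued by a constant sequence.

**Lemma 2.1** (1) *Gradient projection, $x^{k+1}=P_X(x^k-h_k\nabla f(x^k))$, with $0<h_k\le1$ and $f(x^{k+1})\le f(x^k)+\alpha_2\nabla f(x^k)^T\Delta$, where $0<\alpha_2<1$, generates an $\alpha_2$-descent sequence.*

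(2) *The algorithm of [1] with its Armijo rule (Rule 3, constant $\alpha_2$), started in $X$, generates a $\kappa$-descent sequence with $\kappa=\alpha_2/(1+\max_X\|\nabla f\|_1)$. This holds for every division $L_1\cup L_2$ of the bounds.*

**Proof** (1) Comparing coordinates gives $-\nabla f^T\Delta\ge h_kr^2$ and $-\nabla f^T\Delta\ge\Delta_i^2/h_k$. Hence $-\nabla f^T\Delta$ is at least $r|\Delta_i|$ and at least $\Delta_i^2$.

(2) We use the notation of [1]. The determinant test forces $\delta_k\le1$ and admits at most one bound of each variable to $J$. So $N_J$ has orthonormal columns. A coordinate $i$ as in (2.1) has no bound in $J$, and thus $d_i=-\partial f/\partial x_i$.

At a feasible point, $\alpha(J,x)$ is a sum over the coordinates. A coordinate with no bound in $J$ contributes $(\partial f/\partial x_i)^2$. A bound with multiplier $u_j$ contributes $u_j^2$ if $u_j<0$, and $u_j|g_j|$ otherwise. Hence $\alpha(J,x)\ge\max\{r^2,d_i^2\}$.

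With $\rho=\alpha(J,x)/(|\sum u_j|+1)$, formula (2.4) of [1] gives $\nabla f^Td\le-\rho$ and $g_j+\nabla g_j^Td\le-\rho$ for $j\in J$. Rule 3 therefore takes a feasible step of size $t_k\le1$ that decreases $f$ by at least $\alpha_2t_k\rho$. This gives (2.1). The proof is complete.

Below, $O^*(h)$ denotes a quantity of absolute value at most $n^Ch$, where $C$ is an absolute constant. We put

$$\eta=n^{-C_1},\quad \omega=\eta^2,\quad \varepsilon=\eta^{1/4},\quad R_z=\frac1{\kappa\eta^2},\quad R_t=\frac1{\kappa^2\eta^4},\quad \sigma=\frac{\omega^2}{R_t^2}.$$

The absolute constant $C_1$ is chosen last, and sufficiently large. The constants in $O^*$ do not depend on it.

## 3. Construction and Its Properties

Given an integer $m\ge1$, let

$$\beta=\tfrac45,\quad \delta=\tfrac1{500},\quad \theta_i=\tfrac14\beta^i,\quad J=m+26,\quad N=1+m(J+2).$$

Note that $4\beta^J\le\theta_m/20$.

There are $N$ *tests*, each with an outcome $b\in\{+,-\}$, identified with $\pm1$. Test 1 is idle. The others form $m$ consecutive stages. Stage $i$ consists of:

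- $J$ slope tests, with increments $H_l^b=b\beta^j$ for $j=0,\dots,J-1$ in this order;
- one shift test, with $H_l^\pm=\theta_i$;
- one curvature test, whose number is denoted by $l(i)$.

For the idle and curvature tests, $H_l^\pm=0$. Let $\pi_l=1/2$ for curvature tests and $\pi_l=0$ otherwise, including $l=N+1$.

Test $l$ has seven *token variables*, arranged on the path

$$a_l^-\;-\;g_l^-\;-\;s_l^-\;-\;o_l\;-\;s_l^+\;-\;g_l^+\;-\;a_l^+,$$

with $a_l^\pm\in[0,1]$ and the others in $[0,2]$. The remaining variables are

$$z\in[0,1],\quad |t|\le1+\tfrac1n,\quad u^\pm\in[0,3],\quad v_1,\dots,v_J\in[-2,2],\quad w_1,\dots,w_m\in[-1,1].$$

Thus $n=7N+J+m+4=\Theta(m^2)$. Let $y$ be the vector of all variables and $Y$ its box. Put $v_0=t$ and $V[0]=0$. For $2^{-J}\le|H|\le1$, put

$$V[H]=H2^jv_j,\qquad j=\lfloor\log_2(1/|H|)\rfloor.$$

The coefficient of $v_j$ has absolute value in $(1/2,1]$.

The following pairs of variables are called *partners*:

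- two nonadjacent variables of one test, with weight 2;
- a variable of test $i$ other than $a_i^\pm$ and a variable of a later test $l$ other than $o_l$, with weight 2;
- $s_l^b$ and $u^b$, with weight 1;
- $z$ and any token variable other than the $o_l$, with weight $8n^2$.

With $\chi_l^b=1-\delta-b\pi_{l+1}\in(0,3/2)$, define

$$\begin{aligned}
\Pi={}&\sum_l\Big(o_l+\sum_b(s_l^b+g_l^b+a_l^b)-1\Big)^2+\sum_b\Big(u^b-1+bt+\sum_l\chi_l^b(g_l^++g_l^-)\Big)^2\\
&+\sum_{j=1}^J\big(v_j-\tfrac12v_{j-1}\big)^2+\sum_{\text{partners }\{p,q\}}\text{weight}\cdot pq,\\
D={}&z+\sum_l\Big(3o_l+\sum_b\big(2s_l^b+g_l^b+\tfrac14(g_l^b)^2-a_l^b\big)\Big),\\
W={}&\frac{t^2}2\sum_{i=2}^m\theta_i+\sum_{l,b}a_l^bV[H_l^b]+\sum_{i=1}^m\Big(\tfrac12w_i^2-w_iV[\sqrt{\theta_i}]+4w_ia_{l(i)}^+\Big).
\end{aligned}$$

Our problem (QP) has the objective $\Pi+\eta D+\omega W$. Its variable $x$ is obtained from $y$ by multiplying $z$ by $R_z$ and $t$ by $R_t$.

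The terms have the following roles. On the zero set of $\Pi$, a unit token can leave $o_l$ along branch $b$ only when $t=b$. While it passes $g_l^b$, the bounds $u^\pm\ge0$ bring $t$ back near $\pi_{l+1}$. It stops at $a_l^b$, which records the outcome. The term $D$ drives the tokens, and $W$ adjusts the slope and curvature in $t$. The variable $z$ resets the tokens at the start.

Now fix any $\sigma$-perturbation. Map its box onto $Y$ by an increasing affine map in each coordinate. The scale factors are within a factor $1+2\sigma$ of the original ones. Up to a constant, the objective becomes

$$F=\Pi+\eta D+\omega W+E. \tag{3.1}$$

Here $E$ has coefficients $O^*(\omega^2)$. It contains only linear terms, squares of single variables, and products that already occur in $\Pi+\eta D+\omega W$. Derivatives $\partial_pF$ are taken in the variables $y$, while $r$ always refers to $x$.

Let $S=\{y\in Y\mid\Pi(y)\le\varepsilon^2\}$. Since $F=\Pi+O^*(\eta)$, every point with $F\le O^*(\eta)$ lies in $S$.

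**Lemma 3.1** *Let $y\in S$.*

(1) *Each squared expression in $\Pi$ has absolute value at most $\varepsilon$. Moreover, $|t|\le1+\varepsilon$ and $u^++u^-\ge\delta$. The variables $t,v_j$ are strictly between their bounds, and the variables $o,s,g,u$ are below their upper bounds.*

(2) *If $p,q$ are partners, then $pq\le\varepsilon^2$ and $\partial_pF\ge q-O^*(\varepsilon)$.*

**Proof** All terms of $\Pi$ are nonnegative, and the products have nonnegative partial derivatives. This gives (2) and the first assertion of (1). Any two $g$-variables are partners, so their total is at most $1+O^*(\varepsilon)$. Adding the two expressions that contain $u^\pm$ gives $u^++u^-\ge2\delta-O^*(\varepsilon)$. The remaining assertions follow directly from the squared expressions.

A *word* is a sequence $\nu=\nu_1\cdots\nu_l$ of outcomes, of length $|\nu|=l\le N$. Call $w_i$ *locked* by $\nu$ if $l(i)\le l$ and $\nu_{l(i)}=+$. Make the following assignments:

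- $a_i^{\nu_i}=1$ for $i\le l$;
- $w_i=-1$ for every locked $w_i$;
- $z$ and all other token variables are 0, except the $o_i$ with $i>l$.

For fixed $t$, minimize $F$ without constraints over these $o_i$, over $u^\pm,v_1,\dots,v_J$, and over the unlocked $w_i$. Write the minimum as

$$\psi_\nu(t)=\text{const}+\omega\big(\varphi_\nu t-\tfrac12\mu_\nu t^2\big). \tag{3.2}$$

**Lemma 3.2** (1) *The minimizer is unique. For $|t|\le1$ it satisfies $o_i=1+O^*(\eta)$, $u^b=1-bt+O^*(\omega)$, $v_j=2^{-j}t+O^*(\omega)$, and $w_i=\sqrt{\theta_i}\,t+O^*(\omega)$ for unlocked $w_i$.*

(2) *For the empty word, $\varphi=O^*(\omega)$ and $\mu=\theta_1+O^*(\omega)$.*

(3) *Let $l=|\nu|+1$. If $l=l(i)$ and $b=+$, then*

$$\mu_{\nu b}=\mu_\nu-\theta_i(1+O^*(\omega)),\qquad|\varphi_{\nu b}-\varphi_\nu|\le1.$$

*In every other case,*

$$\mu_{\nu b}=\mu_\nu,\qquad\varphi_{\nu b}=\varphi_\nu+H_l^b(1+O^*(\omega)).$$

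**Proof** The $o_i$ are not coupled to $t,u,v,w$, so they affect only the constant. Among the variables not fixed, $u^b$ is coupled only to $t$, and $w_i$ only to one $v_j$. Eliminating them leaves $\frac12v^TAv+e^Tv$, where $v=(v_0,\dots,v_J)$ and $A$ is tridiagonal. Up to coefficients $O^*(\omega^2)$,

$$\begin{aligned}
\tfrac12v^TAv&=\sum_j\big(v_j-\tfrac12v_{j-1}\big)^2+\frac\omega2\Big(t^2\sum_{i\ge2}\theta_i-\sum_{\text{unlocked}}V[\sqrt{\theta_i}]^2\Big),\\
e^Tv&=\omega\Big(\sum_{i\le|\nu|}V[H_i^{\nu_i}]+\sum_{\text{locked}}V[\sqrt{\theta_i}]\Big).
\end{aligned}$$

The block of $A$ on $v_1,\dots,v_J$ is uniformly positive definite, and (1) follows.

Let $p$ minimize $p^TAp$ subject to $p_0=1$. Then $Ap$ vanishes outside coordinate 0, and

$$\omega\varphi_\nu=e^Tp,\qquad\omega\mu_\nu=-p^TAp.$$

The ratios $\varrho_j=p_j/p_{j-1}$ satisfy

$$\varrho_J=-A_{J,J-1}/A_{JJ},\qquad\varrho_j=-A_{j,j-1}/(A_{jj}+A_{j,j+1}\varrho_{j+1}).$$

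Up to errors $O^*(\omega)$, this is the recursion $\varrho\mapsto1/(5/2-\varrho)$ started at its attracting fixed point $1/2$. Hence $\varrho_j=1/2+O^*(\omega)$, and we obtain the *relative* estimate

$$p_j=2^{-j}(1+O^*(\omega)). \tag{3.3}$$

Substitution gives

$$\varphi_\nu=\sum_{i\le|\nu|}H_i^{\nu_i}+\sum_{\text{locked}}\sqrt{\theta_i}+O^*(\omega),\qquad
\mu_\nu=\sum_{\text{unlocked}}\theta_i-\sum_{i\ge2}\theta_i+O^*(\omega).$$

This proves (2) and the bound $|\varphi_{\nu b}-\varphi_\nu|\le1$ in (3).

Suppose that no variable becomes locked. Then $A$ is unchanged. If $H_l^b=0$, so is $e$. Otherwise exactly one entry $e_j$ changes, by $\omega H_l^b2^j(1+O^*(\omega))$. Now apply (3.3).

Suppose that $w_i$ becomes locked. The new matrix $A'$ differs from $A$ in exactly one diagonal entry, which increases by $\omega\theta_i4^j(1+O^*(\omega))$. With $p'$ the new minimizer,

$$p'^TA'p'-p^TAp=p'^T(A'-A)p=\omega\theta_i(1+O^*(\omega))$$

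by (3.3). The proof is complete.

Call a word *consistent* if each of its prefixes $\nu b$ with $|\nu|\ge1$ satisfies

$$b(\varphi_\nu-\mu_\nu\pi_{|\nu|+1})\le5\delta|\mu_\nu|+\delta\theta_m. \tag{3.4}$$

This says that the outcome $b$ points downhill, up to a small error.

**Lemma 3.3** *If $\nu$ is consistent, then $\mu_\nu>0$. If also $|\nu|=N-1$, then $|\varphi_\nu|\le2\theta_m$ and $\mu_\nu\le4\theta_m$.*

**Proof** We show that at the start of stage $i$,

$$|\varphi|\le4,\qquad\theta_i/2\le\mu\le4\theta_i. \tag{3.5}$$

This is true for $i=1$ by Lemma 3.2. Assume it for $i$, and write $\theta=\theta_i$. Until the last outcome of the stage, $\mu$ is unchanged, so the right side of (3.4) is at most $21\delta\theta\le\theta/20$.

Suppose that $|\varphi|\le4h+\theta/20$ before a slope test with increments $\pm h$. Its outcome satisfies $b\varphi\le\theta/20$, and $b\varphi$ then increases by a number in $[0.9h,1.1h]$. Thus afterwards

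$$|\varphi|\le3.1h+\theta/20\le4\beta h+\theta/20.$$

After the $J$ slope tests, $|\varphi|\le\theta/10$. After the shift test, $|\varphi-\theta|\le\theta/5$.

The curvature test satisfies $b(\varphi-\mu/2)\le\theta/20$. If $b=+$, then $\mu\ge1.5\theta$, and the new value of $\mu$ lies in $[0.4\theta,3.1\theta]$. If $b=-$, then $\mu$ is unchanged and lies in $[0.5\theta,2.5\theta]$. Both intervals lie in $[\beta\theta/2,4\beta\theta]$, and $|\varphi|\le4$ still holds. This proves (3.5) for $i+1$. Both assertions follow from the bounds obtained.

For $1\le l=|\nu|<N$, define the *valley*

$$T_\nu=\{y\in S\mid a_i^{\nu_i}\ge\delta/4\ (i\le l),\ o_{l+1}\ge1/3,\ |t|\le3/4\}.$$

**Lemma 3.4** *There is $\Lambda=O^*(R_z)$ such that $0\le F(y)-\psi_\nu(t)\le\Lambda r$ on every $T_\nu$.*

**Proof** Let $\Gamma(y)$ be the maximum of $\nabla F(y)^T(y-y')$ over all $y'\in Y$ with the same $t$ as $y$. It is a sum over the coordinates other than $t$. In the variables $x$, each term is the product of $|\partial f/\partial x_i|$ and the distance to a bound. The smaller of these two factors is at most $r$. Hence

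$$\text{the term of } z \text{ is } O^*(R_zr),\quad\text{and every other term is } O^*(r). \tag{3.6}$$

Let $\Phi$ be the face of $Y$ on which $z$ and all token variables vanish, except $a_i^{\nu_i}$ $(i\le l)$, $g=g_l^{\nu_l}$ and $o_i$ $(i>l)$.

At $y\in T_\nu$, each variable that vanishes on $\Phi$ has a partner of size at least $\delta/4$. For all of them except $s_{l+1}^\pm$, this partner is some $a_i^{\nu_i}$ or $o_{l+1}$. For $s_{l+1}^b$ it is $u^b$ or $g$, because $u^b+\frac32g\ge\frac14-O^*(\varepsilon)$. By Lemma 3.1, these variables are $O^*(\varepsilon)$ and their partial derivatives are at least $\delta/8$. Setting them to zero gives $\tilde y\in\Phi$ with

$$\|y-\tilde y\|=O^*(\Gamma(y)),\qquad0\le F(y)-F(\tilde y)\le O^*(\Gamma(y)). \tag{3.7}$$

For fixed $t$, the function $F$ is strictly convex on $\Phi$. Indeed, the products of partners vanish there. Split a direction into its $w$-part $d''$ and the rest $d'$. The squares in $\Pi$ and the term $\eta g^2/4$ contribute at least an absolute constant times $\eta\|d'\|^2$ to the quadratic form. The term $\omega W$ contributes at least $\omega\|d''\|^2/4-O^*(\omega)\|d'\|^2$. The contribution of $E$ is $O^*(\omega^2)\|d\|^2$.

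The point of Lemma 3.2(1) is feasible for $|t|\le3/4$. At this point,

$$\partial_{a_i^{\nu_i}}F=-\eta+O^*(\omega),\qquad\partial_gF=\eta+O^*(\omega),$$

and $\partial_{w_i}F>0$ for locked $w_i$. It therefore minimizes $F$ on $\Phi$ for the given $t$. Convexity yields $0\le F(\tilde y)-\psi_\nu(t)\le\Gamma(\tilde y)$. Since $\Gamma$ is $O^*(1)$-Lipschitz, (3.6) and (3.7) prove the lemma.

**Lemma 3.5** *Every local minimizer has $z=0$. For a local minimizer $y\in S$, there is a word $\nu$ such that $a_i^{\nu_i}=1-O^*(\varepsilon)$ for all $i\le|\nu|$, and either $|\nu|=N$ or $\mu_\nu\le0$.*

**Proof** We have $\partial_zF>0$ throughout $Y$, so $z=0$. By Lemma 3.1(2) and the K-T conditions, every partner of a positive variable is $O^*(\varepsilon)$.

If all $o,s,g$-variables vanish, the $a$-variables define a word of length $N$. Otherwise, let $l$ be the first test in which an $o,s,g$-variable is positive. The earlier tests define a word $\nu$ of length $l-1$.

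In Cases 1-3 we give a feasible direction along which the derivative of $\Pi$ is nonpositive and that of $D$ is at most $-1/3$. The derivative of $F$ is then at most $-\eta/3+O^*(\omega)<0$, so these cases cannot occur.

**Case 1** $o_l=0$ and $s_l^b>0$ for some $b$.

Then $u^b=O^*(\varepsilon)$, so $u^{-b}>0$. Transfer mass at unit rate from $s_l^b$ to $g_l^b$. Change each $v_j$, including $v_0=t$, at rate $-b\chi_l^b2^{-j}$, and decrease $u^{-b}$ at rate $2(1-\delta)$. All squares are unchanged. Every partner of $g_l^b$ other than $o_l$ is a partner of $s_l^b$ with the same weight. So the sum of the products has nonpositive derivative.

**Case 2** $o_l=s_l^\pm=0$ and $g_l^b>0$ for some $b$.

Decrease $g_l^b$ at unit rate and increase $u^\pm$ at rates $\chi_l^\pm$. If $a_l^b<1$, increase it at unit rate. The squares do not increase. Every positive partner of $a_l^b$ is a partner of $g_l^b$ with the same weight. Every positive $s$-variable belongs to a later test, so it is a partner of $g_l^b$ with weight $2>\chi_l^\pm$, and it is not a partner of $a_l^b$. So the sum of the products has nonpositive derivative.

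**Case 3** $o_l>0$ and $u^b=0$ for some $b$.

Then $u^{-b}\ge\delta$, so $s_l^{-b}=0$. Transfer mass from $o_l$ to $s_l^b$. The squares are unchanged, and every positive partner of $s_l^b$ is a partner of $o_l$ with the same weight.

**Case 4** $o_l>0$ and $u^\pm>0$.

If $w_i$ is not locked by $\nu$, then $a_{l(i)}^+=O^*(\varepsilon)$ and $|V[\sqrt{\theta_i}]|\le1/2$. So $w_i$ is strictly between its bounds by the K-T conditions. The same is true of $t,u^\pm$ and the $v_j$. The Hessian on these variables must be positive semidefinite. Its Schur complement on $t$ is $-\omega\mu_\nu$, hence $\mu_\nu\le0$. The proof is complete.

## 4. Algorithms and Their Convergence

Let $X_0$ be the part of the perturbed box where $1/n\le z\le1-1/n$ and $|t|\le1-1/n$. It contains at least a fraction $1-4/n$ of the volume. Fix a $\kappa$-descent sequence starting in $X_0$, and denote its normalized iterates by $y^k$. Let $k_0\le\infty$ be the first index with $r(x^k)\le\eta$.

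**Lemma 4.1** *For $k\le k_0$ we have $z^k\ge1/(2n)$. If $k_0<\infty$, then $F\le O^*(\eta)$ on the whole polygonal path through $y^{k_0},y^{k_0+1},\dots$, so this path lies in $S$.*

**Proof** The oscillation of $F$ on $Y$ is $O^*(1)$. By (2.1) and induction, the coordinates of $x$ corresponding to $z$ and $t$ move by a total of $O^*(1)/(\kappa\eta)$ up to step $k_0$. In the variables $y$ this is $O^*(\eta)<1/(2n)$. In particular, these coordinates stay far enough from their bounds for (2.1) to apply.

Let $y=y^{k_0}$, so that $|t|\le1$. Let $y'$ have the same $z,t,w$, with $o_l=1$, all other token variables 0, $u^b=1-bt$ and $v_j=2^{-j}t$. Then $y'\in Y$ and $\Pi(y')=0$. Consider the terms of $\nabla\Pi(y)^T(y-y')$.

- Each square contributes twice its value.
- Each product not involving $z$ has a token factor $q$ that vanishes at $y'$, and it contributes at least its value minus $2q$.
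- The product $8n^2zq$ contributes its value, half of which is at least $2nq$.

Each $q$ has fewer than $n$ partners. Therefore

$$\tfrac12\Pi(y)\le\nabla\Pi(y)^T(y-y')\le O^*(r+\eta)$$

by (3.6), and $F(y)=O^*(\eta)$. Along each later segment, $F$ is a quadratic with nonpositive initial slope and no larger final value. So it never exceeds its initial value. The proof is complete.

Assume $k_0<\infty$, and parametrize this path so that it is at $y^k$ at time $k$. Say that a point *realizes* $\nu$ if $a_i^{\nu_i}\ge1/4$ for all $i\le|\nu|$.

**Lemma 4.2** *Every word realized on the path is consistent. No word of length $N$ is realized at any time up to $(5/4)^m$.*

**Proof** Suppose that $\nu b$ is realized at time $\tau$, where $l=|\nu|\ge1$. Put $\pi=\pi_{l+1}$ and $\lambda=b(t-\pi)$.

*Step 1. Before time $\tau$, the path contains an arc in $T_\nu$ on which $\lambda$ goes from $2\delta$ to $6\delta$ and stays between these values.*

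At time $k_0$, all $a$-variables are $O^*(\varepsilon)$, since they are partners of $z$. Let $\tau_1$ be the last time before $\tau$ at which $a_l^{\nu_l}=\delta/4$. On $[\tau_1,\tau]$, the $o,s,g$-variables of tests $i<l$ are $O^*(\varepsilon)$. By continuity, $a_i^{\nu_i}=1-O^*(\varepsilon)$ there for $i<l$.

At time $\tau_1$, we have $g_l^{\nu_l}=1-\delta/4+O^*(\varepsilon)$. The inequalities $u^\pm\ge0$ then give $|t-\pi|<2\delta$. Also, the branch masses

$$B^\pm=s_{l+1}^\pm+g_{l+1}^\pm+a_{l+1}^\pm$$

are $O^*(\varepsilon)$ at that time.

Whenever $B^{b'}=1/4$, the opposite mass is $O^*(\varepsilon)$ and $o_{l+1}=3/4+O^*(\varepsilon)$. This forces $s_{l+1}^{b'}=1/4+O^*(\varepsilon)$. Hence $u^{b'}$ and all $g$-variables are $O^*(\varepsilon)$, and $t=b'+O^*(\varepsilon)$.

Let $\tau_3$ be the first time after $\tau_1$ with $B^b=1/4$. Let $\tau_2$ be the last time in $[\tau_1,\tau_3]$ with $B^{-b}\ge1/4$, or $\tau_1$ if there is none. Then $\lambda<2\delta$ at $\tau_2$, $\lambda>6\delta$ at $\tau_3$, and $o_{l+1}\ge1/3$ in between. A subarc has the required properties.

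*Step 2. Inequality (3.4) holds.*

On $S$, condition (2.1) applies to $t$. Writing $F_k=F(y^k)$ and $\Delta t_k=t^{k+1}-t^k$, it gives

$$F_k-F_{k+1}\ge\tfrac12\kappa R_t\,r(x^k)|\Delta t_k|,\qquad F_k-F_{k+1}\ge\tfrac14\kappa R_t^2|\Delta t_k|^2. \tag{4.1}$$

In particular, $|\Delta t_k|\le\delta/10$. Let $k_1$ and $k_3$ be the first and last integer times on the arc. Let $k_2$ be the first one with $\lambda>3\delta$. Let $\Psi$ be the maximum of $\psi_\nu$ over $2\delta\le\lambda\le3\delta$.

For $k_1\le k<k_2$, Lemma 3.4 gives $F_k-\Psi\le\Lambda r(x^k)$. Hence, by (4.1),

$$(F_{k+1}-\Psi)_+\le(F_k-\Psi)_+\exp\big(-\kappa R_t|\Delta t_k|/(2\Lambda)\big).$$

These steps have $\sum|\Delta t_k|\ge\delta/2$, and $F_{k_1}-\Psi\le1$. Since $\Lambda=O^*(R_z)$ and $\kappa R_t=R_z/\eta^2$, we obtain

$$\psi_\nu(t^{k_3})\le F_{k_3}\le F_{k_2}\le\Psi+\zeta,\qquad\zeta=e^{-1/\eta}\le\omega\delta^2\theta_m. \tag{4.2}$$

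Let $\Psi$ be attained at $\lambda_1\in[2\delta,3\delta]$, and let $\lambda_2\in[5\delta,6\delta]$ be the value of $\lambda$ at time $k_3$. By (3.2) and (4.2),

$$b(\varphi_\nu-\mu_\nu\pi)\le\mu_\nu\frac{\lambda_1+\lambda_2}2+\frac{\zeta}{\omega(\lambda_2-\lambda_1)}\le5\delta|\mu_\nu|+\delta\theta_m.$$

A point that realizes a word also realizes its prefixes. So the first assertion is proved.

*Step 3. The last valley is slow.*

Let $|\nu|=N-1$. By Lemma 3.3 and (4.2),

$$F_{k_2}-F_{k_3}\le4\delta\omega(|\varphi_\nu|+|\mu_\nu|)+\zeta\le\theta_m.$$

On the other hand, $\sum_{k_2\le k<k_3}|\Delta t_k|\ge2\delta$. The second inequality in (4.1) and the Cauchy-Schwarz inequality give

$$k_3-k_2\ge\kappa R_t^2\delta^2/\theta_m\ge1/\theta_m>(5/4)^m.$$

The proof is complete.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. For every integer $m\ge1$ and every $\kappa\in(0,1]$, there are a problem (QP) in $n=\Theta(m^2)$ variables, with $n$ depending only on $m$, and a number $\sigma\ge\kappa^4n^{-C}$, such that every $\sigma$-perturbation satisfies:*

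(1) *$\|Q\|\le n^C$ and $\max_X\|\nabla f\|_1\le n^C$, and the sides of $X$ have lengths between $1/2$ and $\kappa^{-2}n^C$.*

(2) *There is a set $X_0\subset X$ with $\operatorname{vol}X_0\ge(1-4/n)\operatorname{vol}X$ such that every $\kappa$-descent sequence starting in $X_0$ satisfies, for all $k\le(5/4)^m$,*

$$\|x^k-x^*\|\ge\sigma\quad\text{for every local minimizer }x^*,$$

*and $\|x^k-x^*\|\ge1/2$ for every local minimizer $x^*$ that is a cluster point of the sequence.*

**Proof** Take the problem of Section 3, for which $\sigma=\kappa^4\eta^{12}$. Assertion (1) follows from the construction and (3.1).

Let $x^*$ be a local minimizer and $k\le(5/4)^m$. If $k<k_0$, then $z^k\ge1/(2n)$ while $z^*=0$. Hence $\|x^k-x^*\|\ge R_z/(4n)\ge1$.

Now let $k\ge k_0$. Suppose that $x^*$ is a cluster point, or that $\|x^k-x^*\|<\sigma$. In either case $F(y^*)\le O^*(\eta)$, so $y^*\in S$. Let $\nu$ be the word given by Lemma 3.5. Either $|\nu|=N$, or $\nu$ is inconsistent by Lemma 3.3. By Lemma 4.2, $y^k$ does not realize $\nu$. Thus some $a_i^{\nu_i}$ is less than $1/4$ at $y^k$ and equals $1-O^*(\varepsilon)$ at $y^*$. This gives $\|x^k-x^*\|\ge1/2$, which proves both assertions of (2). The proof is complete.

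By Lemma 2.1, the choice $\kappa=\alpha_2/(1+n^C)$ covers both gradient projection and the method of centers of [1] with Rule 3. For fixed $\alpha_2$, the number $\sigma$ is then inverse polynomial in $n$.

In particular, take independent Gaussian perturbations of standard deviation $\sigma/n$ on the entries in Definition 2.1, and a uniformly random starting point. With probability $1-O(1/n)$, these methods need $2^{\Omega(\sqrt n)}$ iterations to come within distance $\sigma$ of a local minimizer.

The next result shows that, for gradient projection, the delay is a true transient and is not caused by convergence to a saddle point.

**Corollary 4.1** *Take $\kappa=1/2$. Fix the perturbed bounds, a point $x^0\in X_0$ and a constant step $0<h\le n^{-C}$. For almost every $\sigma$-perturbation of $(Q,c)$, gradient projection converges to a strict local minimizer $x^*$ with strict complementarity and positive definite reduced Hessian. Nevertheless, $\|x^k-x^*\|\ge1/2$ for all $k\le(5/4)^m$.*

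**Proof** Since $h\le1/\|Q\|$, Lemma 2.1(1) applies with $\alpha_2=1/2$. So only the convergence assertion needs proof.

For almost every $(Q,c)$, all principal submatrices of $Q$ are nonsingular. Also, every K-T point is strictly complementary, because on a given face the multiplier of a bound on $x_i$ is affine in $c_i$ with slope $\pm1$. Thus there are finitely many K-T points. The steps tend to zero and all cluster points are K-T points, so the sequence converges to one of them, $x^*$.

Let $I$ be the set of free coordinates of $x^*$. From some index $K$ on, the other coordinates are at their bounds, and each step multiplies $\nabla_If$ by $\mathrm{Id}-hQ_{II}$. Hence $e^T\nabla_If(x^K)=0$ for every eigenvector $e$ of $Q_{II}$ with a negative eigenvalue.

Fix $K$, $I$, and which coordinates are projected to which bounds in the first $K$ steps. There are countably many such choices. For each one, $\nabla f(x^K)$ is affine in $c$, with linear part $M(hQ)$, where $M$ is a polynomial map and $M(0)=\mathrm{Id}$. Along a ray $\{sQ\mid s>0\}$, the vector $e$, extended by zeros, can be kept fixed. Then $e^TM(shQ)$ vanishes for only finitely many $s$. So for almost every $Q$ with the given zero pattern, a negative eigenvalue of $Q_{II}$ confines $c$ to a hyperplane. Therefore $Q_{II}$ is positive definite for almost every $(Q,c)$. The proof is complete.

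**Remark** The theorem concerns local minimizers, and the iterates may pass near saddle points earlier. It does not cover methods that violate Definition 2.2, as unbounded exact line searches, Newton steps and injected noise may do. The off-diagonal zeros of $Q$ are used in Lemma 3.2. Whether a superpolynomial bound holds when all entries of $Q$ are perturbed is left open.
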